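# On the Length of Definitions of Functional Properties in the Basic Modal-Temporal Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modal-temporal language $L_{T\times W}$ describes partial functions between flows of time, taken here to be strict partial orders. Burrieza showed that nine basic properties of functions have short definitions when the flows are linear and there is a single function. Seven of them become undefinable when several functions are allowed, and injectivity becomes undefinable when the flows need not be linear. These failures are proved with p-morphisms that identify distinct points. We remove that obstacle by passing to *reduced* structures, in which no two points are bisimilar, and determine how long a definition must then be.

Over reduced frames with linear flows and at most $n$ points, the shortest definition of each of the seven properties has length $2^{\Theta(n)}$, even if at most two functions leave each flow. With no bound on the number of functions, the optimum is $\Theta(n^3)$ if the universal modality on flows is added, and $\Theta(n^2)$ if repeated subformulas are counted once. Over one-function frames whose flows are connected and reduced, with at most $n$ points and width at most $k$, the shortest definition of injectivity has length $\Theta(nk)$ for $2\le k\le n$. If infinite connected reduced flows are admitted, injectivity is undefinable at width two, even with infinitary conjunctions and the universal modality.

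## 1. Introduction

The language $L_{T\times W}$ combines Prior's operators $G$ and $H$ with a modality $\Box$ that ranges over the images of a point under a family of partial functions [4]. Burrieza [3] classified the definability in this language of totality, surjectivity and the following *seven properties*:

*non-totality, injectivity, constancy, monotonicity, strict monotonicity, antitonicity, strict antitonicity.*

In minimal frames, which have at most one function, all nine have short definitions over strict linear orders. In the multiflow setting, where functions coexist, only totality and surjectivity survive. Over arbitrary strict partial orders, a "hard core" of five properties, injectivity among them, is undefinable even in minimal frames. Two remedies are proposed in [3]: connected flows together with infinitary connectives, and the operators $[U]$ and $[\ne]$ that range over a whole flow [8, 9].

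The counterexamples for the seven properties, and those for injectivity in minimal frames, all collapse distinct bisimilar points. One may therefore hope that the short definitions extend to structures that have no such points. We show that on structures of bounded size definability does return, but short definitions do not.

The argument has two parts. First we keep the flows linear and allow many functions. With one function leaving each flow, the formulas of [3] suffice. With two, every definition of one of the seven properties over reduced frames has exponential length (Theorem 3.1).

Next we keep a single function and let the width of the flows grow. Among classes of finite flows of bounded width that are closed under p-morphic images, injectivity is definable exactly over those whose members are connected and reduced (Theorem 4.6). On such flows the optimal length is constant at width one, and proportional to size times width from width two onwards (Theorem 4.1). On infinite flows, infinitary connectives and $[U]$ together fail to define injectivity (Theorem 4.7). This answers the question on connected flows in [3] negatively for injectivity, even when the flows have no proper p-morphic images.

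The closest work on the length of frame definitions is by Balbiani, Fernández-Duque, Herzig and Iliev [1]. They prove that several classical axioms are shortest possible, and that defining non-$n$-colourability takes length between $n$ and $O(n\log n)$. We know of no earlier bounds of this kind for functional frames.

Three of our methods have precedents. The counting arguments adapt the gluing technique of Göös and Suomela [7] for locally checkable proofs. The exponential bound counts branches of a syntax tree, as in succinctness results for equivalence on models [6, 10]. Here the formula may also use any number of auxiliary variables, with a valuation chosen separately for each frame. The multiflow upper bound is a uniform version of the Jankov–Fine formulas (see [2]).

Section 2 fixes the definitions. Sections 3 and 4 treat the multiflow and the minimal setting, and Section 5 concludes. The Appendix verifies that the structures used in the lower bounds are reduced.

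## 2. The Language $L_{T\times W}$: Frames, Definability and Length

### 2.1. Order-theoretic preliminaries

A *flow* is a nonempty set with an irreflexive transitive relation $<$. The two readings of $G,H$ in [3] coincide on such flows. Our results therefore also cover partial orders under the strict reading. We do not treat reflexive orders under the standard reading.

The *width* of a flow is the largest size of an antichain. A flow is *cohesive* (connected) if any two points are joined by a finite path whose consecutive points are comparable. In a finite flow, the *height* of a point is the largest size of a chain strictly below it, and its *co-height* is defined dually. In a well-founded flow, height means ordinal rank.

### 2.2. Syntax and semantics

**Definition 2.1.** A *functional frame* consists of a nonempty family of disjoint flows $T_u$ and a family of partial functions $f_{uv}\colon T_u\rightharpoonup T_v$ with nonempty domains. There is at most one function for each ordered pair $(u,v)$, and $u=v$ is allowed. The frame is *minimal* if it has at most two flows and at most one function.

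Formulas of $L=L_{T\times W}$ are built from variables and $\bot$ with $\to,G,H,\Box$. The other Boolean connectives and the duals $F,P,\Diamond$ are abbreviations. A *model* is a frame with a valuation of the variables. At a point $x$:

- $G\varphi$ (respectively $H\varphi$) holds if $\varphi$ holds at every point above (below) $x$;
- $\Box\varphi$ holds if $\varphi$ holds at $f(x)$ for every function $f$ defined at $x$;
- $[U]\varphi$ holds if $\varphi$ holds throughout the flow of $x$;
- $[\ne]\varphi$ holds if $\varphi$ holds at all other points of that flow.

The last two operators give the extensions $L[U]$, $L[\ne]$ and $L[U,\ne]$. The subframe *generated* by a flow consists of the flows reachable from it through functions. Truth at a point depends only on the subframe generated by its flow.

**Definition 2.2.** A formula, or a set of formulas, *defines* a property $Q$ in a class of frames if it is valid in exactly those frames of the class whose functions all have $Q$. The *length* $|\varphi|$ is the number of nodes of the syntax tree of $\varphi$, and $\operatorname{sub}(\varphi)$ is the number of its distinct subformulas. The *$\Box$-depth* of an occurrence of a subformula is the number of boxes $\Box$ in whose scope it lies.

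Each occurrence of a variable counts as one node, and there is no limit on the number of variables.

By [3, Section 4.1], the following formulas $\delta_Q$ define the seven properties in minimal frames with linear flows.

| $Q$ | $\delta_Q$ |
|---|---|
| Non-totality | $P\Box\bot\lor\Box\bot\lor F\Box\bot$ |
| Injectivity | $\Diamond(Hp\land Gp)\to H\Box p\land G\Box p$ |
| Constancy | $\Diamond p\to H\Box p\land G\Box p$ |
| Monotonicity | $\Diamond(p\land Gp)\to G\Box p$ |
| Strict monotonicity | $\Diamond Gp\to G\Box p$ |
| Antitonicity | $\Diamond(p\land Gp)\to H\Box p$ |
| Strict antitonicity | $\Diamond Gp\to H\Box p$ |

These formulas have no nested boxes, and they hold on any flow that no function leaves. Hence they also define the properties in frames with linear flows in which at most one function leaves each flow.

### 2.3. Reduced frames and flows

**Definition 2.3.** A *bisimulation* between two frames is a possibly empty relation between their points that satisfies the usual back and forth conditions for $<$, for $>$, and for the relation "$y$ is the image of $x$ under some function". A frame is *reduced* if every bisimulation between it and itself is contained in the identity. A flow is *reduced* if it is so as a frame without functions.

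A *p-morphism* is a map whose graph is a bisimulation. Surjective p-morphisms preserve validity of $L$-formulas [2, 3].

**Lemma 2.4.** *Let $Z$ be a bisimulation and let $xZy$.*

1. *If the flows of $x$ and $y$ are well-founded, then $x$ and $y$ have the same height. If they are finite, $x$ and $y$ also have the same co-height.*
2. *If the two flows are finite and linear, they have the same size, and $Z$ relates their points exactly position by position.*

**Proof.** Item 1 follows by induction on height and on co-height. In a finite linear flow, height and co-height add up to one less than the size. The forth conditions give each point of the first flow a partner in the second, and partners have equal height. This proves item 2. ∎

In particular, every well-order is a cohesive reduced flow.

## 3. Definitions in the Linear Multiflow Setting

Let $\mathbb L_n$ be the class of reduced frames with linear flows and at most $n$ points in total.

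**Theorem 3.1 (Length in the multiflow setting).** *Let $Q$ be one of the seven properties, let $n\ge28$, and put $N=\lfloor(n-8)/10\rfloor$. Then a single formula of $L$ defines $Q$ in $\mathbb L_n$. Moreover:*

1. *In $L$ and in $L[\ne]$, the least length of such a definition is at least $2^N$ and at most $O(3^nn^2)$. The lower bound already holds for the subclass in which at most two functions leave each flow.*
2. *In $L[U]$ and in $L[U,\ne]$, the least length is $\Theta(n^3)$.*
3. *In all four languages, the least number of distinct subformulas is $\Theta(n^2)$.*

**Proof.** Combine Lemmas 3.2, 3.5 and 3.6 below. ∎

### 3.1. Upper bounds

**Lemma 3.2.** *$Q$ is defined in $\mathbb L_n$ by an $L[U]$-formula of length $O(n^3)$ and by an $L$-formula of length $O(3^nn^2)$. Both have $O(n^2)$ distinct subformulas.*

**Proof.** Take variables $c_1,\dots,c_n$, called colours, and variables $e^O_{ij}$ for $1\le i,j\le n$ and $O\in\{F,P,\Diamond\}$. Let $\chi$ say that exactly one colour holds and that, for each $e=e^O_{ij}$,

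$$c_i\to(Oc_j\leftrightarrow e),\qquad e\to Ge\land He\land\Box e,\qquad \neg e\to G\neg e\land H\neg e\land\Box\neg e .$$

Then $|\chi|=O(n^2)$. Obtain $\delta'_Q$ from $\delta_Q$ by replacing each $\Box\psi$ with $\Box(\neg[U]\neg c_1\to\psi)$. Thus $\delta_Q'$ ignores every function whose target flow has no point of colour $c_1$. We claim that $Q$ is defined by

$$\Big(\bigwedge_{j<n}([U]\Box)^j[U]\chi\Big)\to\delta'_Q. \tag{1}$$

Suppose that all functions have $Q$ and that the antecedent holds at $x\in T_u$. Then $\chi$ holds throughout the subframe generated by $T_u$, so each $e^O_{ij}$ is constant there. It follows that having the same colour is a bisimulation on that subframe, and hence on the whole frame. Since the frame is reduced, at most one point of the subframe has colour $c_1$. So $\delta'_Q$ takes into account at most one function leaving $T_u$. It is evaluated at $x$ as $\delta_Q$ is in a minimal frame, and is therefore true.

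Conversely, suppose that $f_{uv}$ lacks $Q$. Give all points different colours, with $c_1$ in $T_v$. Make $e^O_{ij}$ true everywhere if a point of colour $c_i$ satisfies $Oc_j$, and false everywhere otherwise. Then $\chi$ holds everywhere. A valuation of $p$ that refutes $\delta_Q$ for $f_{uv}$ now refutes (1).

Formula (1) has length $O(n^3)$ and $O(n^2)$ distinct subformulas. On linear flows $[U]\psi$ is equivalent to $H\psi\land\psi\land G\psi$. This substitution gives length $O(3^nn^2)$ and multiplies the number of distinct subformulas by at most a constant. ∎

### 3.2. Lower bounds

The frames for the lower bounds have a corridor of two-point flows, ending in a chamber that stores information.

*Chambers.* Let $S$ be a set of pairs $(i,j)\in\mathbb Z_N^2$ with $j\ne i+1$. There are $2^{N(N-1)}$ such sets. The chamber $K_S$ has linear flows $C_i$ for $i\in\mathbb Z_N$. The flow $C_0$ has four points and the others have three. For each $i$, a function sends the top of $C_i$ to the top of $C_{i+1}$. For each $(i,j)\in S$, a function sends the bottom of $C_i$ to the bottom of $C_j$.

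*Arms.* Let $\sigma=(\sigma_1,\dots,\sigma_N)\in\{0,1\}^N$ and put $\sigma_0=0$. The arm $\mathcal A(\sigma,S)$ consists of $K_S$ and flows $B_i=\{b_i^0<b_i^1\}$ for $0\le i\le N$. For $i<N$, a function sends $b_i^{\sigma_i}$ to $b_{i+1}^0$. One more function sends $b_N^{\sigma_N}$ to the bottom of $C_0$.

Each function just described is defined at one point only. Since all flows have at least two points, these functions have all seven properties.

*Single and double frames.* Let $A=\{a_0<a_1\}$. Fix a total function $f\colon A\to B_0$ that lacks $Q$. The increasing bijection, the decreasing bijection or a constant map will do, depending on $Q$.

- The *single frame* $\Sigma(\sigma,S)$ consists of $A$, the function $f$ and the arm $\mathcal A(\sigma,S)$.
- For $S\ne S'$, the *double frame* $\Sigma(\sigma,S,S')$ consists of $A$ and disjoint arms $\mathcal A(\sigma,S)$ and $\mathcal A(\sigma,S')$. One one-point function sends $a_0$ to $f(a_0)$ in the first arm, and another sends $a_1$ to $f(a_1)$ in the second.

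The double frame has $10N+8\le n$ points, and all its functions have $Q$. Arms, single frames and double frames are reduced (Lemma A.1), so they belong to $\mathbb L_n$.

For the next two lemmas, let $\varphi\in L[U,\ne]$ be valid in $\mathcal A(\sigma,S)$ and in $\Sigma(\sigma,S,S')$. Let $M$ be a model on $\Sigma(\sigma,S)$ that refutes $\varphi$, and let $M'$ be any model on $\mathcal A(\sigma,S')$. Identify the flows $B_i$ of the two models. A *discrepancy on $B_i$* is a pair $(\psi,z)$ such that $z\in B_i$, $\psi$ is an occurrence in $\varphi$ of $\Box$-depth $i+1$, and $\psi$ has different truth values at $z$ in $M$ and $M'$.

**Lemma 3.3.** *There is a discrepancy on $B_0$.*

**Proof.** The arm of $M$ is a generated subframe in which $\varphi$ is valid, so $M$ refutes $\varphi$ at a point of $A$. On the double frame, use the valuation of $M$ on $A$ and on the first arm, and that of $M'$ on the second arm. Truth within each arm is unchanged.

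Suppose there is no discrepancy on $B_0$. By induction, every occurrence of $\Box$-depth zero has the same truth values on $A$ in the new model as in $M$. The only case that needs attention is $\Box\psi$ at $a_1$, where we use that $M$ and $M'$ agree on $\psi$ at $f(a_1)$. So $\varphi$ is refuted in the double frame, a contradiction. ∎

**Lemma 3.4.** *Let $(\psi,z)$ be a discrepancy on $B_i$, and suppose that the two valuations agree on $B_i$. Then $\psi$ is not atomic, and the following hold.*

1. *If $\psi$ is an implication, one of its immediate subformulas gives a discrepancy at $z$.*
2. *If $\psi$ is $G\theta$, $H\theta$ or $[\ne]\theta$, then $\theta$ gives a discrepancy at the other point of $B_i$.*
3. *If $\psi$ is $[U]\theta$, then $\theta$ gives a discrepancy at some point of $B_i$.*
4. *If $\psi$ is $\Box\theta$, then $z=b_i^{\sigma_i}$. If also $i<N$, then $(\theta,b_{i+1}^0)$ is a discrepancy on $B_{i+1}$.*

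**Proof.** Each item follows from the truth clause. In item 2, the operator ranges over at most the other point of $B_i$. In item 4, $\Box\theta$ holds in both models at the point of $B_i$ that has no image. ∎

**Lemma 3.5.** *Let $\varphi\in L[\ne]$ define $Q$ in the frames of $\mathbb L_n$ in which at most two functions leave each flow. Then $|\varphi|\ge2^N$.*

**Proof.** Put $S=\varnothing$ and $S'=\{(0,0)\}$. For every $\sigma$, the corresponding arms, single frame and double frame belong to this subclass. Choose $M$ refuting $\varphi$ on $\Sigma(\sigma,S)$. Let $M'$ have the same valuation as $M$ on $B_0,\dots,B_N$.

Start with the discrepancy given by Lemma 3.3 and apply Lemma 3.4 repeatedly. This descends a branch of the syntax tree. It can stop only at a box of $\Box$-depth $N+1$, evaluated at $b_N^{\sigma_N}$. Write $\Box_0,\dots,\Box_{N+1}$ for the boxes on the branch from the root to this one, in order.

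For $1\le i\le N$, the discrepancy moves from $b_i^0$ to $b_i^{\sigma_i}$ between $\Box_i$ and $\Box_{i+1}$. It changes point exactly at the nodes labelled $G$, $H$ or $[\ne]$. Hence the number of such nodes between $\Box_i$ and $\Box_{i+1}$ is congruent to $\sigma_i$ modulo 2.

The occurrence $\Box_{N+1}$ therefore determines $\sigma$. The $2^N$ choices of $\sigma$ give $2^N$ different occurrences. ∎

**Lemma 3.6.** *If $\varphi\in L[U,\ne]$ defines $Q$ in $\mathbb L_n$, then $|\varphi|\ge N^2(N-1)$ and $\operatorname{sub}(\varphi)\ge N(N-1)$.*

**Proof.** Fix $\sigma$. For each $S$, choose a model $M_S$ on $\Sigma(\sigma,S)$ that refutes $\varphi$. For $1\le j\le N$, let $\Phi_j$ be the set of formulas that occur in $\varphi$ at $\Box$-depth $j+1$.

Suppose that $S\ne S'$ and that $M_S$ and $M_{S'}$ agree at $b_j^0$ on all of $\Phi_j$. Put $M=M_S$. Define $M'$ on $\mathcal A(\sigma,S')$ by using the valuation of $M_S$ on $B_0,\dots,B_{j-1}$ and that of $M_{S'}$ elsewhere. Truth at $b_j^0$ is the same in $M'$ as in $M_{S'}$, so there is no discrepancy at $b_j^0$. But Lemmas 3.3 and 3.4 lead from $B_0$ to a discrepancy at $b_j^0$, a contradiction.

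Thus the $2^{N(N-1)}$ sets $S$ determine different subsets of $\Phi_j$, and $|\Phi_j|\ge N(N-1)$. Occurrences at different $\Box$-depths are different nodes, so summing over $j$ gives the bound on length. ∎

## 4. Definitions of Injectivity in Minimal Functional Frames

Let $\mathbb M_{n,k}$ be the class of minimal frames in which each flow is cohesive and reduced, has at most $n$ points, and has width at most $k$. For $k=1$ these flows are just the finite linear orders of size at most $n$, and the formula of [3] defines injectivity for every $n$.

**Theorem 4.1 (Length in minimal frames).** *For $2\le k\le n$, the least length of a formula of $L$ that defines injectivity in $\mathbb M_{n,k}$ is $\Theta(nk)$, with absolute constants. The same holds for $L[U]$, and for the number of distinct subformulas in either language.*

**Proof.** Combine Lemmas 4.3 and 4.5 below. ∎

### 4.1. Upper bound

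Put

$$U_k\varphi:=\varphi\land(GH)^k(\varphi\land G\varphi)\land(HG)^k(\varphi\land H\varphi).$$

This has length $5|\varphi|+O(k)$. On a cohesive flow of width at most $k$, it is equivalent to $[U]\varphi$.

Indeed, a shortest path between two distinct points alternates between upward and downward steps, by transitivity. Its points of even index form an antichain, so it has at most $2k-1$ steps. Going back and forth along its last edge extends it to an alternating walk of $2k$ or $2k+1$ steps.

**Remark.** On these flows, the other four properties of the hard core have definitions of length $O(k)$ in minimal frames:

- totality: $\Diamond\top\to U_k\Diamond\top$;
- non-totality: $\neg U_k\Diamond\top$;
- constancy: $\Diamond p\to U_k\Box p$;
- surjectivity: $U_k\Box p\to\Box U_kp$.

Injectivity is harder because it requires a formula that singles out one point. Describing the order pair by pair would take about $n^2$ symbols. The next lemma saves a factor $n/k$ by splitting the flow into chains and describing how each two chains interleave.

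**Lemma 4.2 (Naming a point).** *For $1\le k\le n$ there is a $\Box$-free formula $\nu\in L$ of length $O(nk)$ with the following properties on every finite cohesive reduced flow $T$ of width at most $k$.*

1. *Under any valuation, $\nu$ holds at no more than one point.*
2. *If $|T|\le n$ and $t\in T$, some valuation makes $\nu$ true at $t$.*

**Proof.** Put $\ell=\lceil n/k\rceil$ and take colours $c_0,\dots,c_{2k}$. Consider the triples $(a,b,O)$ with $0\le a,b\le2k$, where $O$ is one of the operators $P$ and $\neg F$. For each triple take its own variables $p_i,q_i$ $(0\le i\le2\ell)$ and $d_i$ $(0\le i<2\ell)$, and the following clauses for all $i<2\ell$:

$$(p_0\leftrightarrow c_a)\land(q_0\leftrightarrow c_b)\land\neg p_{2\ell}, \tag{2}$$

$$d_i\to Gd_i\land Hd_i, \tag{3}$$

$$d_i\to\big(p_{i+1}\leftrightarrow(p_i\land Pp_i)\big)\land(q_{i+1}\leftrightarrow q_i), \tag{4}$$

$$\neg d_i\to(p_{i+1}\leftrightarrow p_i)\land\big(q_{i+1}\leftrightarrow(q_i\land Pq_i)\big), \tag{5}$$

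$$d_i\to\big(q_i\leftrightarrow(c_b\land O(p_i\land\neg Pp_i))\big). \tag{6}$$

Let $\chi$ be the conjunction of all these clauses and of the statement that exactly one colour holds. Its length is $O(k^2\ell)=O(nk)$. Define

$$\nu:=U_k\chi\land c_0\land H\neg c_0 .$$

Given a colouring, let $C^a$ be the set of points of colour $c_a$. Let the *level* $C^a_r$ consist of the points of height $r$ in the suborder $C^a$, and put $C^a_{\ge r}=\bigcup_{s\ge r}C^a_s$. Reading the temporal operators as operations on sets, we have

$$C^a_{\ge r}\cap PC^a_{\ge r}=C^a_{\ge r+1},\qquad C^a_{\ge r}\setminus PC^a_{\ge r}=C^a_r. \tag{7}$$

*Proof of 1.* Suppose that $\nu$ holds somewhere, so that $\chi$ holds everywhere. Fix a triple $(a,b,O)$. By (3) and cohesiveness, each $d_i$ is constant on $T$. Let $r_i$ be the number of $j<i$ for which $d_j$ is true, and put $s_i=i-r_i$. By (2), (4), (5) and (7), the variables $p_i$ and $q_i$ denote $C^a_{\ge r_i}$ and $C^b_{\ge s_i}$.

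Let $C^a_r$ be nonempty. Since $p_{2\ell}$ is false everywhere, $r<r_{2\ell}$. So there is an $i$ with $d_i$ true and $r_i=r$. Clause (6) then gives

$$C^b\cap O\,C^a_r=C^b_{\ge s_i}.$$

This holds for all triples. Hence, for every level $D$, both $PD$ and $FD$ are unions of levels. That says precisely that belonging to the same level is a bisimulation. Since $T$ is reduced, each level has at most one point. Finally, $c_0\land H\neg c_0$ denotes the level $C^0_0$.

*Proof of 2.* By Dilworth's theorem [5], a finite order of width at most $k$ can be partitioned into at most $k$ chains. Apply this to $T\setminus\{t\}$, and cut the chains into pieces of at most $\ell$ points. At most $k+n/\ell\le2k$ pieces are needed. Give them distinct colours among $c_1,\dots,c_{2k}$, and give $t$ the colour $c_0$.

Fix a triple $(a,b,O)$, and write $C^a=\{z_0<\dots<z_{m-1}\}$ with $0\le m\le\ell$. The set $C^b\cap O\{z_r\}$ consists of the points of $C^b$ above $z_r$ if $O=P$, and of those not below $z_r$ if $O=\neg F$. In both cases it is a final segment of the chain $C^b$, and it shrinks as $r$ grows. So it equals $C^b_{\ge s(r)}$ for some numbers

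$$0\le s(0)\le\dots\le s(m-1)\le\ell .$$

The numbers $r+s(r)$ are strictly increasing and less than $2\ell$. Make $d_i$ true everywhere if $i$ is one of them, and false everywhere otherwise. Define $p_i$ and $q_i$ by the recursion in (2), (4) and (5).

At $i=r+s(r)$, these variables denote $C^a_{\ge r}$ and $C^b_{\ge s(r)}$, so (6) holds. Also, $p_{2\ell}$ denotes $C^a_{\ge m}=\varnothing$. Thus $\chi$ holds everywhere, and $\nu$ holds at $t$. ∎

**Lemma 4.3.** *With $\nu$ as above and $e$ a new variable, the formula*

$$(\mathit{Inj})_{n,k}:\quad(e\land\Diamond\nu)\to U_k(\Diamond\nu\to e)$$

*has length $O(nk)$ and defines injectivity in $\mathbb M_{n,k}$. It is valid in every injective minimal frame whose flows are finite, cohesive, reduced and of width at most $k$, whatever their size.*

**Proof.** If the function is injective, then $\Diamond\nu$ holds at no more than one point, by Lemma 4.2(1). So the formula is valid. Now suppose that $f(a)=f(a')=t$ with $a\ne a'$, in a frame of $\mathbb M_{n,k}$. Make $\nu$ true at $t$, and make $e$ true only at $a$. The formula then fails at $a$. ∎

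### 4.2. Lower bound

For a flow $X$, let $X^\bot$ be $X$ with a new least point $\rho$. Let $A=\{a_0<a_1\}$ as before. For disjoint flows $X,Y$ and points $x\in X$, $y\in Y$, define two minimal frames:

- $\Theta(X,x)$ has flows $A$ and $X^\bot$, and sends both points of $A$ to $x$;
- $\Theta(X,x,Y,y)$ has flows $A$ and $(X\sqcup Y)^\bot$, and sends $a_0$ to $x$ and $a_1$ to $y$.

In $X\sqcup Y$, points of $X$ are incomparable with points of $Y$. The function of the second frame is injective, and that of the first is not.

**Lemma 4.4 (Gluing).** *Let $\Phi$ be a set of $L[U]$-formulas closed under subformulas, possibly containing infinitary conjunctions. Let $M$ and $M'$ be models on $\Theta(X,x)$ and $\Theta(Y,y)$ that agree on $\Phi$ at $a_0$, $a_1$ and $\rho$. Then every member of $\Phi$ refuted in $M$ is refuted in $\Theta(X,x,Y,y)$.*

**Proof.** The two valuations agree at the shared points on the variables in $\Phi$, so they combine into a model $M^*$ on $\Theta(X,x,Y,y)$. We show by induction that each member of $\Phi$ has the same truth value in $M^*$ as in $M$ at every point of $M$, and likewise for $M'$.

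Variables and Boolean connectives are immediate. The same is true of $G$ and $H$ at any point other than $\rho$, because such a point has the same past and future as before. It is also true of $H$ at $\rho$, of $[U]$ on $A$, and of $\Box$ outside $A$. Three cases remain.

- $G\psi$ holds at $\rho$ in $M^*$ exactly when it holds there in both $M$ and $M'$. These two models agree on it.
- $[U]\psi$ holds on the target flow of $M^*$ exactly when it holds at $\rho$ in both models. Again they agree on it.
- $\Box\psi$ is evaluated at $a_0$ as in $M$, and at $a_1$ as in $M'$. The two models agree on it at both points. ∎

**Lemma 4.5.** *If $2\le k\le n$ and $\varphi\in L[U]$ defines injectivity in $\mathbb M_{n,k}$, then $\operatorname{sub}(\varphi)\ge nk/1020$.*

**Proof.** Write $s=\operatorname{sub}(\varphi)$.

*Two chains.* We first show that $s\ge m$, where $m=\lfloor n/2\rfloor$. Let $X$ be a chain of $m$ points, let $x\in X$, and let $M$ refute $\varphi$ on $\Theta(X,x)$. Mark $x$. For each subformula $G\psi$ or $[U]\psi$, mark the last point of $X$ at which $\psi$ fails, if there is one. For each subformula $H\psi$, mark the first such point. At most $s$ points are marked, since some subformula is atomic.

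If $s<m$, delete an unmarked point of $X$. Every required witness survives, so by induction all subformulas keep their truth values at the remaining points. Taking a disjoint copy of the shortened chain gives a model $M'$ on $\Theta(Y,y)$, where $Y$ has $m-1$ points. By Lemma 4.4, $\varphi$ is refuted in $\Theta(X,x,Y,y)$.

The flow $(X\sqcup Y)^\bot$ is cohesive and has width two and $2m\le n$ points. It is reduced because height and co-height together distinguish its points. This contradicts the choice of $\varphi$.

Hence $s\ge n/3$. This proves the lemma when $k\le16$, so assume from now on that $n\ge k\ge17$.

*Two grids.* Put

$$g=\min\{\lfloor k/2\rfloor,\lfloor(n-1)/8\rfloor\},\qquad h=\lfloor(n-1)/(2g)\rfloor-1 .$$

Then $g\ge2$, $g\ge k/16$ and $h\ge3$. Let $S$ be a set of triples $(i,j,j')$ with $1\le i\le h-2$ and distinct $j,j'\in\{1,\dots,g\}$. The flow $X_S$ consists of a chain $t_1<\dots<t_g$ and of the points $(i,j)$ with $1\le i\le h$ and $1\le j\le g$. Its other comparabilities are as follows:

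- $(i,j)<(i',j')$ if $i<i'$ and $j=j'$, or if $i'\ge i+3$, or if $i'=i+2$ and $(i,j,j')\in S$;
- $(i,j)<t_l$ if $i<h$ or $j\le l$.

This relation is transitive. In particular, two successive steps within the grid either rise at least three rows or stay in one column. The columns, with $t_1,\dots,t_g$ appended to the first, cover $X_S$ by $g$ chains.

For $S\ne S'$, the flow $(X_S\sqcup X_{S'})^\bot$ therefore has width at most $2g\le k$, and it has $2g(h+1)+1\le n$ points. Both it and $X_S^\bot$ are cohesive, and both are reduced (Lemma A.2).

For each $S$, choose a model refuting $\varphi$ on $\Theta(X_S,t_1)$. By Lemma 4.4, no two of these models agree on all subformulas at $a_0$, $a_1$ and $\rho$. Counting the sets $S$ gives

$$3s\ge(h-2)g(g-1).$$

Now $h-2\ge(h+2)/5>(n-1)/(10g)$ and $g-1\ge k/32$. So $s>(n-1)k/960\ge nk/1020$. ∎

### 4.3. The range of definability

The restriction to cohesive reduced flows is forced in the following sense.

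**Theorem 4.6.** *Let $\mathcal C$ be a class of finite flows of bounded width, closed under p-morphic images. A set of $L$-formulas defines injectivity in the minimal frames with flows in $\mathcal C$ if and only if every member of $\mathcal C$ is cohesive and reduced.*

**Proof.** ($\Leftarrow$) If the widths are at most $k$, take $\{(\mathit{Inj})_{n,k}\mid n\ge k\}$ and apply Lemma 4.3.

($\Rightarrow$) Suppose that $T\in\mathcal C$ is not reduced. Let $\pi\colon T\to T'$ be the quotient by its greatest bisimulation, where one class lies below another if some of their members do. The quotient relation is transitive by the forth condition, and irreflexive by Lemma 2.4. So $T'$ is a flow and $\pi$ is a non-injective p-morphism.

Let $\iota$ be an isomorphism from a disjoint copy of $T$ onto $T$. The minimal frame with function $\iota$ maps p-morphically onto the one with function $\pi\circ\iota$. Hence injectivity is not definable.

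Suppose instead that $T\in\mathcal C$ is not cohesive. In a copy of $T$, take two points in different components, and send just these two to one point of $T$. No point of the resulting frame can reach both of them through the order and the function. So any $L$-formula refuted in this frame is still refuted after a suitable one of them is removed from the domain. The function is then injective. ∎

**Example.** The closure hypothesis cannot be dropped. Consider the cohesive flows of width $k$, of any cardinality, in which every point belongs to an antichain of $k$ points. With $c=c_1\lor\dots\lor c_k$, put

$$\nu:=c_1\land\bigwedge_i\neg U_k\neg c_i\land U_k\Big((c\to G\neg c)\land\bigwedge_{i<j}\neg(c_i\land c_j)\Big).$$

This can be made true at any point. When it holds, the $c_i$ divide an antichain into $k$ nonempty parts, so each part is a singleton. The proof of Lemma 4.3 thus gives a definition of injectivity of length $O(k^2)$, although for $k\ge2$ these flows need not be reduced. Particular non-linear classes can therefore have short definitions. Theorem 4.1 concerns the class of all cohesive reduced flows of bounded size and width.

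On cohesive flows, $[U]\varphi$ is equivalent to $\bigwedge_kU_k\varphi$. Using either in place of $U_k$, the formulas $(\mathit{Inj})_{n,n}$ together define injectivity in minimal frames over all finite cohesive reduced flows, with no bound on width. For infinite flows this fails.

**Theorem 4.7.** *Extend $L[U]$ by conjunctions of arbitrary sets of formulas. No set of formulas of this language defines injectivity in the minimal frames whose flows are cohesive, reduced and of width at most two.*

**Proof.** Suppose that $\Gamma$ does, and let $\Phi$ be the set of subformulas of its members. For each ordinal $\alpha$, let $X_\alpha$ be a well-order of type $\alpha+1$, with least point $x_\alpha$. Some model on $\Theta(X_\alpha,x_\alpha)$ refutes a member of $\Gamma$.

Choose such models for more than $2^{3|\Phi|}$ ordinals. Two of them, for some $\alpha<\beta$, agree on $\Phi$ at $a_0$, $a_1$ and $\rho$. By Lemma 4.4, $\Gamma$ is not valid in the injective frame $\Theta(X_\alpha,x_\alpha,X_\beta,x_\beta)$.

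Its target flow is cohesive and has width two. It remains to see that it is reduced. Distinct bisimilar points would have equal height, so one would lie in $X_\alpha$ and the other in $X_\beta$. The latter lies below the top of $X_\beta$. No point of $X_\alpha$ has the height of that top, so the bisimulation conditions fail. ∎

## 5. Conclusions and Future Work

The table collects the optimal lengths.

| Class | Properties | $L$ | $L[U]$ | $L[\ne]$ |
|---|---|---|---|---|
| Minimal frames, linear flows [3] | All nine | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $\mathbb L_n$ | The seven properties | $2^{\Theta(n)}$ | $\Theta(n^3)$ | $2^{\Theta(n)}$ |
| $\mathbb M_{n,k}$, $2\le k\le n$ | Injectivity | $\Theta(nk)$ | $\Theta(nk)$ | $\Theta(1)$ |

The last entry comes from $\Diamond(p\land[\ne]\neg p)\to[\ne]\Box\neg p$, which defines injectivity in all minimal frames: its antecedent says that the image of the current point is the only $p$-point of its flow.

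Definitions of bounded length are thus lost as soon as a second function may leave a flow or, for injectivity, as soon as width two is allowed. This happens even when bisimilar points are excluded. The two operators proposed in [3] address different obstacles. The universal modality shortens the multiflow definitions exponentially, although it adds no expressive power on linear flows. In minimal frames it leaves the order of growth unchanged, and only the difference operator gives constant length.

Three questions remain. Our definitions use many variables, while those of [3] use at most one; we do not know whether injectivity has polynomial-length definitions in $\mathbb M_{n,n}$ with a fixed number of variables. We have not determined the base of the exponential in Theorem 3.1. Finally, the standard reading on reflexive orders needs a separate study, since reflexivity changes both the reduced frames and the cost of expressing $[U]$.

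## Appendix. The Structures in the Lower Bounds Are Reduced

**Lemma A.1.** *The arms, single frames and double frames of Section 3.2 are reduced.*

**Proof.** Let $Z$ be a bisimulation between such a frame and itself. Call two flows *matched* if $Z$ relates a point of the first to a point of the second. By Lemma 2.4, matched flows have equal size and are related position by position. It suffices to show that each flow can be matched only with itself.

By size, a chamber flow can be matched only with a chamber flow. Suppose that $C_i$ is matched with $C'_j$, in the same chamber or in another. Each top point has exactly one image, so $C_{i+l}$ is matched with $C'_{j+l}$ for every $l$. Only the flows of index zero have four points, so $i=j$.

It follows that if any flows of $K_S$ and $K_{S'}$ are matched, then so are all pairs of equal index, and no others. Comparing the images of the bottom points gives $S=S'$. The two chambers of a double frame have $S\ne S'$, so each chamber flow can be matched only with itself.

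Now let a flow $D$ be matched only with itself, and let $B$ be the only two-point flow with a function into $D$. Any flow matched with $B$ has two points and a function into $D$, so it is $B$. Apply this in each arm to $D=C_0$, then to $B_N,\dots,B_1$, and finally to $B_0$ if $A$ is present. This covers all remaining flows. ∎

**Lemma A.2.** *For the flows of Lemma 4.5, $X_S^\bot$ is reduced, and so is $(X_S\sqcup X_{S'})^\bot$ when $S\ne S'$.*

**Proof.** First let $Z$ be a bisimulation between $X_S$ and $X_{S'}$, allowing $S=S'$. We show that it relates only points with the same name.

The height of $(i,j)$ is $i-1$, and that of $t_l$ is $h+l-1$. So $Z$ respects rows and relates $t_l$ only to $t_l$. The point $(h,j)$ has co-height $g-j+1$, which settles row $h$.

Proceed downwards through the rows. If $(i,j)\,Z\,(i,j')$ with $i<h$, then $(i+1,j)$ is related to a point of row $i+1$ above $(i,j')$. The only such point is $(i+1,j')$, so $j=j'$.

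The flow $X_S$ has a greatest point and is therefore cohesive. So if $Z$ is nonempty, its domain is all of $X_S$. It is then an isomorphism that preserves names, which forces $S=S'$.

Finally, take a bisimulation between either flow in the statement and itself. It relates $\rho$ only to $\rho$, the unique point of height zero. Its restriction to any ordered pair of the parts $X_S,X_{S'}$ is therefore a bisimulation. By the above, this restriction is contained in the identity when the parts coincide, and is empty when they differ. ∎

## References

[1] P. Balbiani, D. Fernández-Duque, A. Herzig and P. Iliev. Frame-validity games and lower bounds on the complexity of modal axioms. arXiv:1808.05051.

[2] P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[3] A. Burrieza. Definability of functional properties in the basic modal-temporal language over ordered frames. arXiv:2607.01110, 2026.

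[4] A. Burrieza and I. P. de Guzmán. A functional approach for temporal × modal logics. *Acta Informatica* 39 (2003), 71–96.

[5] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51 (1950), 161–166.

[6] T. French, W. van der Hoek, P. Iliev and B. Kooi. On the succinctness of some modal logics. *Artificial Intelligence* 197 (2013), 56–85.

[7] M. Göös and J. Suomela. Locally checkable proofs in distributed computing. *Theory of Computing* 12(19) (2016), 1–33.

[8] V. Goranko and S. Passy. Using the universal modality: gains and questions. *Journal of Logic and Computation* 2 (1992), 5–30.

[9] M. de Rijke. The modal logic of inequality. *Journal of Symbolic Logic* 57 (1992), 566–584.

[10] H. Schnoor. The relative succinctness and expressiveness of modal logics can be arbitrarily complex. arXiv:1410.5993.
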